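# Polynomial-time cut sharing for multistage convex programs with a fixed number of linking variables and geometrically decaying interstage dependency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cut sharing lets a decomposition algorithm reuse one approximation of the recourse function in many scenarios. Under interstage dependency, the classical sharing formulas require special models, and the associated complexity bounds are exponential in the dimension of the data process. We consider programs with bounded, convex, Lipschitz stage costs and $n$ linking variables. The data are generated from independent innovations that can be sampled, and they forget their past geometrically with time constant $\tau$. For fixed $n$ and $\tau$, we show that sharing sampled cuts yields the optimal value and a policy, to expected additive error $\varepsilon$, with effort polynomial in the horizon and $1/\varepsilon$. The dependency may be nonlinear, may have any dimension, and may affect all of the data. The number of scenarios examined has exponent $O(\tau\log(2n\tau))$, and this order is optimal in the black-box model when $n\ge(8\tau)^4$. Without convexity, no polynomial bound holds in that model, even for $n=1$.

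*Keywords:* Stochastic programming; Cut sharing; Interstage dependency; Multilevel Monte Carlo; Complexity

## 1. Introduction

Reservoirs, storage facilities and inventories are operated over many periods, and often only a few quantities are carried from one period to the next. The inflows, prices and demands that drive them can be numerous, and they are rarely independent over time. The standard solution methods are nested Benders decomposition [3] and its sampling-based form, stochastic dual dynamic programming [20]. With interstage independent data, one collection of cuts serves every scenario of a stage. The effort is then polynomial in the number of stages $T$ and the inverse accuracy $1/\varepsilon$, once the number $n$ of linking variables is fixed. See Lan [14], Zhang and Sun [26], Leclère [16] and, for $n=1$, Halman and Nannicini [9].

Infanger and Morton [11] asked which dependency models still allow cuts to be shared. They found closed form corrections for linear lag models of the right-hand side, and they identified the obstacles to going further. Their formulas handle nonlinear autoregressions and dependent transition matrices only up to the third stage. Dependent costs and structural matrices are not covered. Later work treats certain convex autoregressions [8] and autoregressive prices [5]; Füllner and Rebennack [6] give a survey.

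These extensions do not recover the guarantee available under independence. They add the data process to the state, so the bounds above become exponential in its dimension, even for a linear lag-one model. Markov chain approximations [17] have the same difficulty. For example, Park and Hanasusanto [19] use $\tilde O(T^{m+3}\varepsilon^{-m-2})$ observations for a process of dimension $m$. Random grids [21] require bounds on transition densities. Nested sampling avoids the dimension, but its bounds are exponential in $T$ [15,24]. This is also true of the recent multilevel bound $O(\varepsilon^{-2}\log(1/\varepsilon)^{2T-2})$ of Şen, Hu and Kuhn [22] for Lipschitz nested expectations.

We show that geometric forgetting is enough to restore polynomial complexity. Suppose that the stage costs are bounded, convex and $L$-Lipschitz, and that innovations at least $j$ stages old change a stage cost by at most $\kappa e^{-j/\tau}$ on average. Put $\Lambda=10\kappa LT/\varepsilon$. Theorem 6 approximates the recourse functions to expected error $\varepsilon$ in

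$$\Lambda^{O(\tau\log(2n\tau))}\,(n\tau\Lambda)^{O(n)}$$

operations. The dimension of the data affects only the cost of simulating and evaluating a single stage. The result covers the stable versions of all the cases left open in [11], for linear programs with bounded data, variables and multipliers. To our knowledge, no bound polynomial in $T$, $1/\varepsilon$ and the data dimension was previously known even for stable linear lag-one models. Theorem 10 gives two lower bounds. The first exponent has the optimal order when $n\ge(8\tau)^4$, and convexity cannot be dropped.

Several ingredients come from earlier work. Küchler and Vigerske [13] share cuts among scenarios by recombining the scenario tree. Multilevel Monte Carlo is due to Heinrich [10] and Giles [7], and Beck et al. [1] apply it recursively to discounted problems with finitely many actions. In that setting, Belomestny [2] alternates multilevel blocks with tables over the whole state space. The use of Gibbs distributions to minimize convex functions is familiar from Kalai and Vempala [12].

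The difficulty here is that the relevant memory has length of order $\log\Lambda$. Sampling over that many stages has polynomial cost only if each stage multiplies the work by a *constant*. Even the logarithmic factor that comes from controlling errors uniformly over decisions is too large. We avoid it with a soft minimum that needs only pointwise error bounds. We then connect blocks of stages by shared cuts, in such a way that their errors add.

The remaining sections proceed as follows. Section 2 gives the model. Section 3 develops an estimator for one block of stages, and Section 4 combines the blocks and proves the main theorem. Section 5 treats linear programs and persistent regimes. Section 6 proves the lower bounds, and Section 7 is a summary.

## 2. Problem statement

Let $\eta_1,\dots,\eta_T$ be independent innovations, and call $\omega_t=(\eta_1,\dots,\eta_t)$ a stage $t$ scenario. The linking variables lie in $X=[0,1]^n$. Moving from $x$ to $y$ in stage $t$ costs $f_t(x,y,\omega_t)$. Any other variables of the stage have been minimized out, and their number is unrestricted. The recourse functions are $V_T\equiv0$ and

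$$V_{t-1}(x,\omega_{t-1})=E_{\eta_t}\min_{y\in X}\{f_t(x,y,\omega_t)+V_t(y,\omega_t)\}. \tag{1}$$

The optimal value is $v^*=V_0(x_0)$ for a given $x_0$. All functions of scenarios are assumed measurable. We write $\|\cdot\|_\infty$ for the maximum norm of a vector, and for the supremum of the absolute value of a function over its decision arguments. Lipschitz constants refer to the maximum norm.

We make two assumptions, with known constants $L,\kappa,\tau\ge1$.

**(A1)** For every $\omega_t$, the function $f_t(\cdot,\cdot,\omega_t)$ is jointly convex, takes values in $[0,1]$, and is $L$-Lipschitz in each of $x$ and $y$.

**(A2)** If $\omega'_T$ is an independent copy of $\omega_T$, then for $0\le s<t\le T$,

$$E\,\|f_t(\cdot,\cdot,\omega_t)-f_t(\cdot,\cdot,\omega'_s,\eta_{s+1},\dots,\eta_t)\|_\infty\le\kappa e^{-(t-s)/\tau}.$$

Assumption (A2) is a form of the geometric moment contraction used in time series analysis [25]. It restricts only the data. There is no discounting, and a decision may have consequences over the entire horizon.

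Let $\mathcal C_t$ be the class of convex $L$-Lipschitz functions from $X$ to $[0,T-t]$. Under (A1), recursion (1) maps scenario-dependent members of $\mathcal C_t$ to members of $\mathcal C_{t-1}$. Moreover, any two recursions of this form satisfy, for $t<s$,

$$\|V_t-\tilde V_t\|_\infty\le E\Big[\sum_{u=t+1}^{s}\|f_u-\tilde f_u\|_\infty+\|V_s-\tilde V_s\|_\infty\ \Big|\ \omega_t\Big]. \tag{2}$$

This follows by induction from $|\min F-\min\tilde F|\le\|F-\tilde F\|_\infty$.

An algorithm may draw innovations and combine them into scenarios. A *scenario query* specifies $\omega_t$ and gives access to the function $f_t(\cdot,\cdot,\omega_t)$. An *operation* is a draw of an innovation, an evaluation of a stage cost at one point, or a step of real arithmetic, including $\exp$ and $\ln$.

## 3. A multilevel algorithm for a block of stages

Fix an integer $g\ge\max(10,n)$, and put $\gamma=g^3$ and $\theta=1+1/g$. We measure random errors in the Orlicz norm

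$$\|Z\|_*=\inf\{\delta>0:\ E\exp(\gamma|Z|/\delta)\le e^\gamma\}.$$

It satisfies $E|Z|\le\|Z\|_*\le\operatorname{ess\,sup}|Z|$. If a bound $\|Z\|_*\le\delta$ holds conditionally on every value of another random variable, then it holds unconditionally.

**Lemma 1.** *Suppose that $\|Z_i\|_*\le\delta$ for $i=1,\dots,N$.*

(i) *If the $Z_i$ are independent and identically distributed, with average $\bar Z$, then $\|\bar Z-EZ_1\|_*\le\gamma\delta/\sqrt N$.*

(ii) *Under any dependence, $E\max_i|Z_i|\le\delta(1+\gamma^{-1}\ln N)$.*

**Proof.** Take $\delta=1$. Jensen's inequality gives $Ee^{|Z_1|}\le e$. For $|\lambda|\le1$ we have $e^{\lambda z}\le1+\lambda z+\lambda^2(e^{|z|}-1)$, so

$$Ee^{\lambda Z_1}\le\exp(\lambda EZ_1+2\lambda^2).$$

Apply this with $\lambda=\pm N^{-1/2}$. The variable $Y=\sqrt N(\bar Z-EZ_1)$ then satisfies $Ee^{|Y|}\le2e^2\le e^\gamma$, which means $\|Y\|_*\le\gamma$. This proves (i). Part (ii) follows from $\exp(\gamma E\max_i|Z_i|)\le\sum_iEe^{\gamma|Z_i|}\le Ne^\gamma$. □

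The minimum of a noisy function is sensitive to its single worst error. We replace it by a comparison of two integrals. For a bounded function $F$ on $X$, define

$$I_F(\beta)=\int_Xe^{-\beta F(y)}\,dy,\qquad \operatorname{smin}_\delta F=\frac{\delta}{\gamma-1}\ln\frac{I_F(1/\delta)}{I_F(\gamma/\delta)}.$$

Taking the ratio cancels the unknown volume of the set of near-optimal decisions. In the next lemma, the estimate need not be convex, and its errors at different points may be arbitrarily dependent.

**Lemma 2.** *Let $F$ be a continuous convex function on $X$. Let $\hat F$ be a random bounded function with $\|\hat F(y)-F(y)\|_*\le\delta$ for each $y\in X$. Then*

$$\|\operatorname{smin}_\delta\hat F-\min F\|_*\le\theta\delta.$$

**Proof.** By scaling and translation, assume that $\delta=1$ and $\min F=F(y^*)=0$. Then $I_F(\gamma)\le I_F(1)$. For $y'\in X$, the point $y=y^*+(y'-y^*)/\gamma$ lies in $X$, and convexity gives $\gamma F(y)\le F(y')$. This substitution shows that $I_F(\gamma)\ge\gamma^{-n}I_F(1)$. Hence

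$$0\le\operatorname{smin}_1F\le\frac{n\ln\gamma}{\gamma-1}. \tag{3}$$

Let $\nu=\hat F-F$. For $\beta\in\{1,\gamma\}$, let $\pi_\beta$ be the nonrandom probability measure on $X$ with density proportional to $e^{-\beta F}$. Put

$$D_\beta=\ln\frac{I_{\hat F}(\beta)}{I_F(\beta)}=\ln\int e^{-\beta\nu}\,d\pi_\beta.$$

Both functions $u\mapsto u^{\pm\gamma/\beta}$ are convex for $u>0$. Jensen's inequality therefore gives

$$\exp(\gamma|D_\beta|/\beta)\le\int e^{\gamma|\nu|}\,d\pi_\beta.$$

The right-hand side has expectation at most $e^\gamma$, so $\|D_\beta\|_*\le\beta$.

Now $\operatorname{smin}_1\hat F-\operatorname{smin}_1F=(D_1-D_\gamma)/(\gamma-1)$. Together with (3), this yields

$$\|\operatorname{smin}_1\hat F\|_*\le\frac{\gamma+1+n\ln\gamma}{\gamma-1}\le1+\frac{2+3g\ln g}{g^3-1}\le1+\frac1g,$$

where we used $g\ge\max(10,n)$. □

Divide $X$ into cubes of side $h$, and let $G$ be the set of their centers. We apply $\operatorname{smin}$ to an array on $G$ by treating it as constant on each cube. The integrals then become finite sums.

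Consider a block that ends at stage $s$, with given terminal functions $W(\cdot,\omega_s)\in\mathcal C_s$. For $t\le s$, let $U_t$ be the exact result of recursion (1) started from $U_s=W$. The procedure in Fig. 1 estimates $U_t(\cdot,\omega_t)$ on $G$. All of its draws are independent.

> **step 0.** If $t=s$, return $W(\cdot,\omega_s)$ on $G$.
>
> **step 1.** Put $\delta_k=2^k\delta/\theta$ and $N_k=36g^8\,16^k$. Let $J$ be the least $k$ with $\delta_k\ge T$.
>
> **step 2.** For $k=0,\dots,J-1$ and $i=1,\dots,N_k$:
>
> - Draw $\eta_{t+1}$ and put $\omega_{t+1}=(\omega_t,\eta_{t+1})$.
> - For $j=k$ and $j=k+1$, form an array $Q_j$. If $j=J$, put $Q_j=0$. Otherwise compute $\hat U=\mathrm{Est}(t+1,\omega_{t+1},\delta_j/\theta^2)$ and put
> $$Q_j(x)=\operatorname{smin}_{\delta_j/\theta}\big(f_{t+1}(x,y,\omega_{t+1})+\hat U(y)\big)_{y\in G},\qquad x\in G.$$
> - Put $\Delta_{k,i}=Q_k-Q_{k+1}$.
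>
> **step 3.** Return $\sum_{k<J}N_k^{-1}\sum_i\Delta_{k,i}$.

Fig. 1. The procedure $\mathrm{Est}(t,\omega_t,\delta)$.

The pattern of calls and draws does not depend on $\omega_t$, on $W$, or on any value drawn. All of the innovations can therefore be drawn in advance. We call this collection a *sample tree*.

**Proposition 3.** *Assume* (A1). *Let $0<\delta\le T$ and $Lh\le\delta\theta^{-3(s-t)}/g$. For every $\omega_t$ and every $x\in G$,*

$$\|\mathrm{Est}(t,\omega_t,\delta)(x)-U_t(x,\omega_t)\|_*\le\delta.$$

*The total number of calls is at most $g^{11(s-t)}(T/\delta)^5$.*

**Proof.** We use induction on $s-t$. Both claims are immediate when $t=s$.

Let $t<s$. A recursive call has tolerance $\delta'=\delta_j/\theta^2\in[\delta/\theta^3,T]$. It therefore satisfies the hypothesis on $h$, and $Lh\le\delta'/g$.

Fix $x$ and condition on $\eta_{t+1}$. The function

$$F=f_{t+1}(x,\cdot,\omega_{t+1})+U_{t+1}(\cdot,\omega_{t+1})$$

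is convex and $2L$-Lipschitz. On each cube it differs from its central value by at most $Lh$. By induction, the step function passed to $\operatorname{smin}$ has error at most $\delta'+Lh\le\delta_j/\theta$, in the norm $\|\cdot\|_*$, at each point of $X$. Lemma 2 gives

$$\|Q_j(x)-\min F\|_*\le\delta_j.$$

This bound also holds for $j=J$, because $0\le\min F\le T$. Removing the conditioning, we obtain $\|\Delta_{k,i}(x)\|_*\le3\delta_k$.

The expectation of the output telescopes to $EQ_0(x)$. This is within $\delta_0$ of $E\min F=U_t(x,\omega_t)$. By Lemma 1(i), the deviation of the output from its expectation has norm at most

$$\sum_{k\ge0}\frac{3\gamma\delta_k}{\sqrt{N_k}}=\frac{\delta_0}{2g}\sum_{k\ge0}2^{-k}=\frac{\delta_0}{g}.$$

The total error is thus at most $\theta\delta_0=\delta$.

Each draw at level $k$ makes at most two calls, with tolerances at least $2^k\delta/\theta^3$. By induction, the number of calls is at most

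$$1+\sum_{k\ge0}2N_k\,g^{11(s-t-1)}\Big(\frac{T\theta^3}{2^k\delta}\Big)^5\le(1+144\,\theta^{15}g^8)\,g^{11(s-t-1)}\Big(\frac T\delta\Big)^5.$$

Since $\theta^{15}<5$ and $g\ge10$, the first factor is at most $g^{11}$. □

## 4. Cut sharing under geometrically decaying dependency

The output of Fig. 1 is generally not convex, so it cannot serve directly as the terminal function of an earlier block. We first convert it into cuts.

Let $\hat U$ be an array at stage $t$. For each $z\in G$, choose an affine function $\ell_z$, by a fixed rule, that solves

$$\max_\ell\ \ell(z)\quad\text{s.t.}\quad\|\nabla\ell\|_1\le L,\qquad\ell\le\hat U\ \text{on }G,\qquad\ell\le T-t\ \text{on }X. \tag{4}$$

This linear program is feasible and bounded. Define $\mathrm{Cut}_t(\hat U)=\max\{0,\max_z\ell_z\}$.

**Lemma 4.** *The function $\mathrm{Cut}_t(\hat U)$ belongs to $\mathcal C_t$. For every $U\in\mathcal C_t$,*

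$$\|\mathrm{Cut}_t(\hat U)-U\|_\infty\le\max_G|\hat U-U|+Lh.$$

**Proof.** Membership follows from the constraints in (4). Let $\alpha=\max_G|\hat U-U|$. Each difference $\ell_z-U$ is $2L$-Lipschitz and is at most $\alpha$ on $G$. It is therefore at most $\alpha+Lh$ on $X$. Since $U\ge0$, this gives the upper estimate.

A supporting plane of $U$ at the interior point $z$, lowered by $\alpha$, is feasible in (4). Hence $\ell_z(z)\ge U(z)-\alpha$. It follows that $\ell_z\ge U-\alpha-Lh$ on the cube centered at $z$. □

### 4.1. Illustration: the case of finite memory

Fix a starting stage $t_0<T$ and a block length $p$. Put $t_k=\min(t_0+kp,T)$, and let $K$ be the first index with $t_K=T$. Block $k$ consists of stages $t_{k-1}+1,\dots,t_k$. Write $\zeta_k$ for its innovations, and put $\zeta_0=\omega_{t_0}$. For now, assume the following.

**(B)** The costs in block $k$ depend on the scenario only through $\zeta_{k-1}$ and the innovations already revealed in block $k$.

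This holds, for instance, when $f_t$ depends only on $\eta_{t-p},\dots,\eta_t$. Under (B), the recourse function $V_{t_k}$ depends on the scenario only through $\zeta_k$.

The algorithm of Fig. 2 attaches the *same* sample tree to every path of the preceding block. Cuts stored at a leaf of that tree are then shared by all scenarios that reach the leaf.

> **step 0.** For each block $k$, draw one sample tree $\mathcal S_k$ for $\mathrm{Est}(t_{k-1},\cdot,\delta)$ with $s=t_k$, independently across blocks. Let $\mathcal L_k$ list the values of $\zeta_k$ at its terminal calls. Put $\mathcal L_0=\{\zeta_0\}$ and $W_K\equiv0$.
>
> **step 1.** For $k=K,\dots,1$ and each $\zeta\in\mathcal L_{k-1}$:
>
> - Compute $\hat U=\mathrm{Est}(t_{k-1},\zeta,\delta)$, using the draws $\mathcal S_k$ and the terminal functions $W_k$.
> - Store $W_{k-1}(\cdot,\zeta)=\mathrm{Cut}_{t_{k-1}}(\hat U)$.
>
> **step 2.** Return $\hat V=W_0(\cdot,\zeta_0)$.

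Fig. 2. The cut sharing algorithm.

**Proposition 5.** *Assume* (A1) *and* (B). *Let $0<\delta\le1$, $1/h=\lceil gL\theta^{3p}/\delta\rceil$ and $S=g^{11p}(T/\delta)^5$. For every $\omega_{t_0}$,*

$$E\|\hat V-V_{t_0}(\cdot,\omega_{t_0})\|_\infty\le T\delta\,(2+\gamma^{-1}\ln|G|).$$

*The algorithm uses at most $TS^2$ scenario queries and $TS^2|G|^{O(1)}$ operations.*

**Proof.** The formulas in step 1 define $W_{k-1}(\cdot,\zeta)$ for every possible $\zeta$, although only finitely many of these functions are computed. Regarded in this way, the whole family $W_k$ is determined by $\mathcal S_{k+1},\dots,\mathcal S_K$. In particular, it is independent of $\mathcal S_k$.

Fix $\zeta$ and condition on $\mathcal S_{k+1},\dots,\mathcal S_K$. Let $U\in\mathcal C_{t_{k-1}}$ be the exact result of applying (1) across block $k$, with past $\zeta$ and terminal functions $W_k$. Proposition 3, Lemma 1(ii) and Lemma 4 give

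$$E_{\mathcal S_k}\|W_{k-1}(\cdot,\zeta)-U\|_\infty\le\alpha:=\delta(2+\gamma^{-1}\ln|G|).$$

Inequality (2) gives

$$\|U-V_{t_{k-1}}(\cdot,\zeta)\|_\infty\le E_{\zeta_k}\|W_k(\cdot,\zeta_k)-V_{t_k}(\cdot,\zeta_k)\|_\infty,$$

where $\zeta_k$ has its true distribution and is independent of the sample trees.

Define $\epsilon_k=\sup_\zeta E\|W_k(\cdot,\zeta)-V_{t_k}(\cdot,\zeta)\|_\infty$. The two inequalities imply $\epsilon_{k-1}\le\epsilon_k+\alpha$. Since $\epsilon_K=0$ and $K\le T$, the error bound follows.

Each block requires at most $S$ runs of Fig. 1, each with at most $S$ calls. A call accounts for at most one scenario query and $O(|G|^2)$ operations. Each run is followed by $|G|$ programs (4), with $n+1$ variables and $|G|+2^{n+1}$ constraints. A linear program with $d$ variables and $N$ constraints can be solved in $d^{O(d)}N$ arithmetic steps [4]. This is $|G|^{O(1)}$ here, because $|G|\ge g^n$. □

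### 4.2. The general case

Under (A2), a logarithmic block length makes (B) nearly true. This leads to the main result.

**Theorem 6.** *Assume* (A1) *and* (A2). *Let $0<\varepsilon\le1$ and $\Lambda=10\kappa LT/\varepsilon$. Given a stage $t_0<T$ and its scenario $\omega_{t_0}$, a randomized algorithm returns a maximum of finitely many cuts, $\hat V\in\mathcal C_{t_0}$, such that*

$$E\|\hat V-V_{t_0}(\cdot,\omega_{t_0})\|_\infty\le\varepsilon.$$

*The expectation is over $\omega_{t_0}$ and the algorithm's draws. For an absolute constant $C$, the algorithm uses at most*

$$N=\Lambda^{C\tau\ln(2n\tau)}$$

*scenario queries and $N(n\tau\Lambda)^{Cn}$ operations. In particular, taking $t_0=0$ gives $E|\hat V(x_0)-v^*|\le\varepsilon$.*

**Proof.** Put $\lambda=\ln\Lambda>2$, and choose

$$p=\lceil\tau\lambda\rceil,\qquad g=10n\lceil\tau\rceil,\qquad\delta=\frac{\varepsilon}{4T\lambda}.$$

Draw one independent reference scenario $\omega'_T$. Leave the costs of block 1 unchanged. For $t$ in block $k\ge2$, replace $f_t$ by

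$$\tilde f_t(x,y,\omega_t)=f_t(x,y,\omega'_s,\eta_{s+1},\dots,\eta_t),\qquad s=t_{k-2}. \tag{5}$$

For each value of $\omega'_T$, the modified problem satisfies (A1) and (B). We apply Fig. 2 to it.

In (5) we have $t-s>p$. By (2) and (A2), the recourse functions of the two problems satisfy

$$E\|\tilde V_{t_0}-V_{t_0}\|_\infty\le T\kappa e^{-p/\tau}\le\varepsilon/10.$$

Next we bound the grid size. Since $p\le2\tau\lambda$, we have $\theta^{3p}\le e^{3p/g}\le\Lambda$. Also $L/\delta\le\Lambda^2/2$. Hence

$$|G|\le(g\Lambda^3)^n,\qquad\gamma^{-1}\ln|G|\le\frac{\ln g+3\lambda}{g^2}\le\lambda.$$

Proposition 5 now gives

$$E\|\hat V-\tilde V_{t_0}\|_\infty\le T\delta(2+\lambda)\le\varepsilon/2.$$

The two errors sum to less than $\varepsilon$.

Finally, $T\le\Lambda$ and $T/\delta\le\Lambda^3$, so

$$TS^2=Tg^{22p}(T/\delta)^{10}\le\Lambda^{31+44\tau\ln g}.$$

Since $g\le20n\tau$, both complexity bounds follow. □

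The cuts also define an implementable policy. At stage $t$, observe $\omega_t$ and compute $\hat V_t$ by Theorem 6, with tolerance $\varepsilon/(2T)$ and $\hat V_T=0$. Then choose $x_t$ to minimize $f_t(x_{t-1},\cdot,\omega_t)+\hat V_t$.

**Corollary 7.** *Under* (A1) *and* (A2)*, this policy has expected cost at most $v^*+\varepsilon$.*

**Proof.** The choice of $x_t$ gives

$$f_t(x_{t-1},x_t,\omega_t)+V_t(x_t,\omega_t)\le\min_y\{f_t(x_{t-1},y,\omega_t)+V_t(y,\omega_t)\}+2\|\hat V_t-V_t\|_\infty.$$

The innovation $\eta_t$ is independent of $(x_{t-1},\omega_{t-1})$. The right-hand side therefore has expectation at most $EV_{t-1}(x_{t-1},\omega_{t-1})+\varepsilon/T$. Summing over $t$ completes the proof. □

## 5. Cut sharing under particular dependency models

### 5.1. Interstage dependency of $A_t$, $B_t$, $b_t$ and $c_t$

Consider a multistage linear program with stage cost $c_tu$ and constraints

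$$A_tu=b_t+B_tx_{t-1},\qquad u\in[0,1]^{n_t}.$$

The first $n$ coordinates of $u$ form $x_t$. Suppose that each stage has at most $m$ rows and columns, and that all entries of $\xi_t=(A_t,B_t,b_t,c_t)$ lie in $[-1,1]$.

We assume that every stage subproblem is feasible for all $x_{t-1}\in X$ and all scenarios. We also assume that each such subproblem, with its true recourse function, has an optimal multiplier for the equality constraints of maximum norm at most a known $M\ge1$.

Let $\xi'_t$ denote the data obtained when the innovations up to stage $s$ are replaced by independent copies. The dependency model is required to satisfy

$$E\|\xi_t-\xi'_t\|_\infty\le D\rho^{t-s},\qquad D\ge1,\quad0<\rho<1. \tag{6}$$

For example, let $\xi_t$ be a uniformly Lipschitz function of a vector $z_t$ whose first moments are bounded. Then (6) holds in each of the following cases.

- The vector $z_t$ follows a linear lag model, of any order, whose products of companion matrices decay geometrically.
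- The vector satisfies $z_t=\Phi_t(z_{t-1},\eta_t)$, where $E\|\Phi_t(z,\eta_t)-\Phi_t(z',\eta_t)\|\le\rho\|z-z'\|$.

In both cases, one propagates the difference $z_s-z'_s$ forward to stage $t$. The second case includes the additive nonlinear model of [11, Section 6.1] whenever its map is a contraction.

**Corollary 8.** *Fix $n$ and $\rho$. Under the assumptions of this subsection, the optimal value and a feasible policy can be computed to expected additive error $\varepsilon$. The numbers of simulation steps, arithmetic steps and linear programs solved, and the sizes of those programs, are polynomial in $m$, $T$, $M$, $D$ and $1/\varepsilon$.*

**Proof.** Define

$$\phi_t(x,y,\omega_t)=\min\{c_tu+M\|A_tu-b_t-B_tx\|_1:\ u\in[0,1]^{n_t},\ (u_1,\dots,u_n)=y\}.$$

The penalty vanishes at feasible points, and it dominates the Lagrangian term of a multiplier bounded by $M$. By backward induction, the penalized and original programs therefore have the same recourse functions.

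The costs $f_t=(\phi_t+m)/(5Mm^2)$ satisfy (A1) with $L=1$, and they are 1-Lipschitz in $\xi_t$. Hence (6) gives (A2) with $\kappa=D$ and $\tau=1/(1-\rho)$. Apply Theorem 6 with the rescaled tolerance.

For the policy, minimize $c_tu$ plus the cut approximation, in the original units, subject to the original constraints. The decisions are then feasible, and the proof of Corollary 7 applies unchanged. □

### 5.2. Persistent regimes

The data may also contain a component that does not forget. Let $r_t=\varphi_t(r_{t-1},\eta_t)$ be any Markov chain with $R$ states. Replace (A2) by the following assumption.

**(A2′)** For each stage $s$ and state $r$, a reference scenario $\bar\omega_s(r)$ is given, and the inequality in (A2) holds with $\bar\omega_s(r_s)$ in place of $\omega'_s$.

**Corollary 9.** *Under* (A1) *and* (A2′)*, Theorem 6 holds with both complexity bounds multiplied by $R$.*

**Proof.** Use $\bar\omega_s(r_s)$ in (5). For $k\ge2$, the modified costs in block $k$ then depend on earlier blocks only through $(r_{t_{k-2}},\zeta_{k-1})$. This pair determines $r_{t_{k-1}}$, and $\zeta_0$ determines $r_{t_0}$.

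For $k\ge1$, index the cuts at stage $t_k$ by $(r_{t_{k-1}},\zeta_k)$, and store them for all $R$ states and all $\zeta_k\in\mathcal L_k$. The proofs of Proposition 5 and Theorem 6 apply with this index. □

## 6. Lower bounds

We now consider arbitrary randomized algorithms that know $T$ and the distributions of the innovations, and learn the costs through adaptive scenario queries. A query reveals the entire stage cost function, and computation is free. Call such an algorithm *$\varepsilon$-accurate* on a class of problems if its output satisfies $E|\hat v-v^*|\le\varepsilon$ throughout the class.

The construction below combines Shamir's secret sharing [23], applied recursively, with the polynomial consistency test of Lund et al. [18].

**Theorem 10.** *Let $L=\kappa=1$.*

(i) *Let $n\ge(8\tau)^4$ and $\varepsilon\le10^{-4}$. Any algorithm that is $\varepsilon$-accurate on problems satisfying* (A1)*,* (A2) *and $T\le\tau\ln(1/\varepsilon)$ makes at least $\varepsilon^{-\tau\ln(n)/16}$ scenario queries in the worst case.*

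(ii) *Let $n=\tau=1$, and delete convexity from* (A1). *For an absolute constant $c>0$ and all sufficiently small $\varepsilon$, the corresponding lower bound is $\varepsilon^{-c\ln\ln(1/\varepsilon)}$.*

**Proof.** Let $q$ be a prime, to be chosen later. Put

$$d=\Big\lfloor\frac{q-1}{2\tau}\Big\rfloor,\qquad p=\Big\lfloor\frac\tau2\ln\frac1{12\varepsilon}\Big\rfloor,\qquad T=p+1,\qquad w=\tfrac12e^{-p/\tau}.$$

For $\varepsilon\le10^{-4}$, we have $p\ge(\tau/4)\ln(1/\varepsilon)$ and $T\le\tau\ln(1/\varepsilon)$.

*The instances.* Let $\eta_1$ be constant, and let $\eta_2,\dots,\eta_T$ be uniform on the nonzero elements of the field $\mathbb F_q$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree at most $d$.

A *labeling* assigns a value $a(\omega_t)\in\mathbb F_q$ to each node of the scenario tree, subject to one condition. At each node with $t<T$, some $P_{\omega_t}\in\mathcal P$ must satisfy

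$$P_{\omega_t}(0)=a(\omega_t),\qquad P_{\omega_t}(i)=a(\omega_t,i)\quad\text{for }i\ne0.$$

The labelings form a vector space over $\mathbb F_q$.

We use $q(q-1)$ linking variables $y_{i,b}$, indexed by $i\ne0$ and $b\in\mathbb F_q$. Any remaining variables are ignored. In this proof, $y_i$ and $x_i$ denote rows of these arrays. For a probability distribution $u$ on $\mathcal P$, let $\mu_i(u)\in[0,1]^q$ be the distribution of $P(i)$ when $P$ has distribution $u$. For $v\in[0,1]^q$, define

$$\psi(v,y)=\min_u\Big\{\|v-\mu_0(u)\|_\infty+\max_{i\ne0}\|y_i-\mu_i(u)\|_\infty\Big\}.$$

Let $\mathbf e_0$ be the unit vector for $0\in\mathbb F_q$. The costs associated with a labeling are

$$f_1=w\psi(\mathbf e_0,y),\qquad f_t=w\psi(x_{\eta_t},y)\quad(1<t<T),\qquad f_T=w(1-x_{\eta_T,a(\omega_T)}).$$

They are polyhedral and satisfy (A1). Only $f_T$ depends on past innovations, and changing them changes it by at most $w$. Thus (A2) holds.

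*The optimal value reveals the root label.* Suppose that the root label is 0. At each node $\omega_t$ with $t<T$, choose $y_i=\mu_i(u)$, where $u$ is concentrated on $P_{\omega_t}$. All costs vanish, so $v^*=0$.

Now put $\sigma=1-d/(q-1)$, so that $\sigma\ge1-1/(2\tau)\ge e^{-1/\tau}$. Distinct members of $\mathcal P$ disagree on at least a fraction $\sigma$ of the nonzero field elements. Therefore, for every $u$,

$$\frac1{q-1}\sum_{i\ne0}\big(1-\mu_i(u)_{a(\omega_t,i)}\big)\ge\sigma\big(1-\mu_0(u)_{a(\omega_t)}\big).$$

Taking $u$ to attain $\psi(v,y)$, we obtain

$$H_t(y):=\frac1{q-1}\sum_{i\ne0}\big(1-y_{i,a(\omega_t,i)}\big)\ge\sigma(1-v_{a(\omega_t)})-\psi(v,y). \tag{7}$$

We claim that $V_t(y,\omega_t)\ge w\sigma^{T-1-t}H_t(y)$ for $1\le t<T$. This is an equality for $t=T-1$. If it holds at stage $t$, then (7) and $\sigma\le1$ give

$$w\psi(v,y)+V_t(y,\omega_t)\ge w\sigma^{T-t}(1-v_{a(\omega_t)}). \tag{8}$$

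For $t\ge2$, set $v=x_{\eta_t}$, minimize over $y$ and average over $\eta_t$. This proves the claim at stage $t-1$.

If the root label is 1, then (8) with $t=1$ and $v=\mathbf e_0$ gives

$$v^*\ge w\sigma^p\ge\tfrac12e^{-2p/\tau}\ge6\varepsilon.$$

By Markov's inequality, comparing the output of an $\varepsilon$-accurate algorithm with $3\varepsilon$ distinguishes root labels 0 and 1 with probability at least $2/3$.

*Few queries reveal nothing about the root.* We claim that, for any set of fewer than $(d+1)^p$ leaves, some labeling has root label 1 and vanishes on the set. We use induction on the depth $p$; the case $p=0$ is trivial.

Call a child of the root heavy if its subtree contains at least $(d+1)^{p-1}$ of the given leaves. There are at most $d$ heavy children. Choose $P\in\mathcal P$ that vanishes at them and has $P(0)=1$. Label the heavy subtrees by zero. On the subtree of each other child $i$, use $P(i)$ times the labeling supplied by induction. This proves the claim.

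Draw a labeling uniformly among those with root label 0 or 1, and fix the algorithm's random choices. A query reveals at most one leaf label. Consider any transcript with fewer than $(d+1)^p$ queries, and take the labeling just constructed for the queried leaves. Adding it is a bijection between the consistent labelings with root 0 and those with root 1. The probability of identifying the root is therefore $1/2$. It follows that at least $(d+1)^p$ queries are necessary.

*Part (i).* By Bertrand's postulate, choose $q$ with $\sqrt n/2\le q\le\sqrt n$. Then

$$d+1>\frac{q-1}{2\tau}\ge\frac{\sqrt n}{8\tau}\ge n^{1/4}.$$

Hence $(d+1)^p\ge\varepsilon^{-\tau\ln(n)/16}$.

*Part (ii).* Put $\ell=\ln(1/\varepsilon)$ and choose $q$ with $\sqrt\ell/2\le q\le\sqrt\ell$. Carry out the construction with $\tau=1$ and with $\sqrt\varepsilon$ in place of $\varepsilon$. For small $\varepsilon$, we have $|\mathcal P|\le q^q\le\varepsilon^{-1/2}$.

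Let $\chi$ be a piecewise linear, $|\mathcal P|$-Lipschitz path, parameterized by $[0,1]$, through the arrays $(\mu_i(u))_{i\ne0}$ of all point masses $u$. The scalar costs

$$f_t(\chi(x),\chi(y),\omega_t)/|\mathcal P|$$

satisfy (A2), and they satisfy (A1) apart from convexity.

For root label 0, the zero-cost policy is still available. For root label 1, restricting the decisions cannot lower the cost, so $v^*\ge6\sqrt\varepsilon/|\mathcal P|\ge6\varepsilon$. The number of queries is thus at least

$$(d+1)^p\ge(\sqrt\ell/4)^{\ell/8}=\exp(\Omega(\ell\ln\ell)).\qquad\square$$

In part (i), $\Lambda=\varepsilon^{-1-o(1)}$ as $\varepsilon\to0$, and $\ln(2n\tau)=O(\ln n)$. Theorems 6 and 10 therefore show that the optimal exponent of $1/\varepsilon$ in the number of scenarios is $\Theta(\tau\ln n)$ for this class.

## 7. Summary

For multistage programs with bounded, convex, Lipschitz costs and a fixed number of linking variables, polynomial complexity does not require interstage independence or a linear dependency model. It suffices that the data be generated from independent innovations and forget their past at a fixed geometric rate. Cuts can then be shared across scenarios with a common recent history, whatever the dimension of the data and whichever coefficients they affect. In the black-box model, convexity is necessary for this conclusion, and the scenario exponent has the optimal order when $n\ge(8\tau)^4$.

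The cuts are statistical estimates, so they do not provide deterministic lower bounds. The constants are also far too large for direct implementation. The best dependence of the exponent on $\tau$ for small $n$ is not determined here.
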